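# Single-Letterization of Linear Information Coupling Problems with Four Eavesdroppers Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Zheng replace the K-L divergence by its quadratic approximation around an i.i.d. input, and then settle single-letterization by linear algebra. We ask whether an algorithm can always do this. We take their common-message problem and bound the information leaked to each of several eavesdroppers. Suppose that the data are rational and that each receiver has maximal correlation less than one with the input. Then finitely many letters are optimal and the optimal value is computable. With at most one eavesdropper, the number of letters needed is also computable. With two receivers and four eavesdroppers, we prove that it is undecidable whether one letter is optimal, and that the number of letters needed has no computable bound. This holds for strictly positive channels on fixed alphabets, with uniform input. The main step shows that it is undecidable whether a signed sum of the $m$-th tensor powers of six positive semidefinite matrices is positive semidefinite for every $m$.

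## I. Introduction

A failed attempt at a converse leaves two explanations open. A better proof may exist, or a longer block may really do better. Huang and Zheng [1], [2], building on [3], proposed a way to tell these apart. Near an i.i.d. input, each mutual information becomes a quadratic form, and the form for several letters is a Kronecker power of the form for one. Single-letter optimality can then be examined through the spectra of a few matrices. For a common message sent to $k$ receivers, they find that $k$ letters suffice, and that one letter suffices if the message alphabet is unrestricted.

In this paper we ask whether that examination is a finite procedure. The problem in [1] limits the information that the message shares with the channel input. We also limit the information that it shares with some channel outputs, which we call eavesdroppers. This constraint was studied in [4] for one receiver, one eavesdropper and one letter.

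Part of the picture in [1] survives. If the receivers have maximal correlation less than one with the input, a finite-letter solution is always optimal. With rational data and one eavesdropper, its length can be computed. However, with two receivers and four eavesdroppers, deciding whether one letter is optimal is as hard as the halting problem. The same construction gives a statement about exact entropies. It is undecidable whether the unique maximizer of a signed sum of six output entropies remains a local maximizer at every blocklength. This is a form of the local tensorization property studied in [5].

Undecidability is known for network coding and conditional information inequalities [6], and for channels with memory [7]. Our problem is memoryless and quadratic, and at each blocklength it is a semidefinite program. The closest results concern positivity of matrix product operators at all lengths, which is undecidable for bond dimension $42$ [8] and for bond dimension $7$ [9]. Those proofs encode a computation in the order of noncommuting bond matrices. A memoryless channel cannot see the order of the letters, so this encoding is not available. Our operators have bond dimension $6$, diagonal bond matrices and full permutation symmetry, at the price of a larger local dimension. In the positive direction, Frenkel, Mosonyi, Vrana and Weiner [10] use geometric means to characterize when the tensor powers of one matrix are dominated by those of two others.

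Our reduction starts from Hilbert's tenth problem [11]. It uses a version of the windmill channel of [1] as a penalty, in the manner of the projection lemma of Kempe, Kitaev and Regev [12].

Section II sets up the problem, and Section III treats one eavesdropper. Section IV proves the undecidability of a matrix inequality, which Section V turns into statements about channels.

## II. The Local Problem

Fix a strictly positive distribution $P$ on a finite alphabet $\mathcal X$. A memoryless channel has receivers $Y_1,\dots,Y_k$ and eavesdroppers $Z_1,\dots,Z_{k'}$, all with finite alphabets. Let $X^n$ be i.i.d. with law $P$, and fix $\beta>0$. We want a message $U$, which affects the outputs only through $X^n$, that maximizes $\frac1n\min_i I(U;Y_i^n)$ subject to

$$\tfrac1n I(U;X^n)\le\tfrac12\epsilon^2,\qquad \tfrac1n I(U;Z_j^n)\le\tfrac12\beta\epsilon^2\quad\text{for all }j.$$

Logarithms are natural. As in [2], we use local perturbations

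$$P_{X^n|U=u}=P^{\otimes n}+\epsilon\sqrt n\,\big[\sqrt{P^{\otimes n}}\big]L_u,$$

where brackets denote a diagonal matrix, and we let $\epsilon\to0$ with $n$ fixed. Locality is part of the problem. It does not follow from the constraint on $I(U;X^n)$; see [13].

The divergence transition matrix (DTM) of a channel $W$ with output law $P_Y$ is $[\sqrt{P_Y}]^{-1}W[\sqrt P]$. Write $B_i$ for the DTMs of the receivers and $C_j$ for those of the eavesdroppers. The $n$-letter linear information coupling problem is

$$
\begin{aligned}
\eta_n=\max\ &\min_i\ \mathbb E\|B_i^{\otimes n}L_U\|^2\\
\text{subject to }\ &\mathbb E\|L_U\|^2\le1,\qquad \mathbb E\|C_j^{\otimes n}L_U\|^2\le\beta\quad\text{for all }j.
\end{aligned}\tag{1}
$$

Here $U$ has any finite alphabet, $\mathbb E L_U=0$, and each $L_u$ is orthogonal to $\sqrt{P^{\otimes n}}$. The values $\eta_n$ are nondecreasing. Put

$$\eta_\infty=\sup_n\eta_n,\qquad N=\inf\{n:\eta_n=\eta_\infty\}.$$

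A single-letter solution is optimal exactly when $N=1$.

Let $V$ be the orthogonal complement of $\sqrt P$. The matrices $B_i^TB_i$ and $C_j^TC_j$ are positive semidefinite contractions that fix $\sqrt P$. Denote their restrictions to $V$ by $A_i$ and $E_j$. Set $\sigma^2=\max_i\|A_i\|$, so that $\sigma$ is the largest maximal correlation between the input and a receiver.

A vector $\psi\in V^{\otimes m}$ is said to have *level* $m$. Its *profile* is $w=(w_1,\dots,w_k;w'_1,\dots,w'_{k'})$, where

$$w_i=\langle\psi,A_i^{\otimes m}\psi\rangle,\qquad w'_j=\langle\psi,E_j^{\otimes m}\psi\rangle .$$

Splitting each tensor factor as $\mathbb R\sqrt P\oplus V$ decomposes a perturbation $L$ into orthogonal pieces $L_S$ of level $|S|$, one for each nonempty $S\subseteq\{1,\dots,n\}$. Every quadratic form in (1) is the sum of its values on these pieces. Conversely, let $\psi_1,\dots,\psi_q$ have levels at most $n$. Pad them with factors $\sqrt P$, and let $L_U$ be uniform on the vectors $\pm\sqrt q\,\psi_a$. This realizes the sum of their profiles, at a cost equal to the sum of their squared norms. Therefore

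$$\eta_n=\max\{\min_i w_i:\ w\in\mathcal K_n,\ w'_j\le\beta\text{ for all }j\},\tag{2}$$

where $\mathcal K_n$ is the convex hull of $0$ and the profiles of unit vectors of levels $1,\dots,n$. For rational data, Tarski's decision procedure [14] computes each $\eta_n$ exactly, as an algebraic number.

**Theorem 1.** *If $\sigma<1$, then $N<\infty$ and $0\le\eta_\infty-\eta_n\le\sigma^{2(n+1)}$. In particular, for rational data $\eta_\infty$ can be computed to any accuracy.*

*Proof.* Deleting the pieces of level above $n$ preserves feasibility and costs each receiver at most $\sigma^{2(n+1)}$. This proves the inequality.

Let $\mathcal S$ consist of $0$ and the profiles of unit vectors of all levels. The convex hull of its closure is compact, so (2), posed over this hull, has a maximizer. The maximizer is a finite convex combination of points of the closure. A point of the closure outside $\mathcal S$ is a limit along levels tending to infinity, so its receiver entries vanish. Replacing each such point by $0$ preserves feasibility and the objective. The result lies in some $\mathcal K_n$. ∎

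## III. The Channel with One Eavesdropper

Lagrange duality applies to (2), since $w=0$ satisfies the leakage constraints strictly. For $1\le n\le\infty$, it shows that $\eta_n$ is the minimum of $\nu+\beta\sum_j\mu_j$ over probability vectors $\lambda$ and numbers $\mu_j,\nu\ge0$ such that

$$\sum_i\lambda_iA_i^{\otimes m}\ \preceq\ \sum_j\mu_jE_j^{\otimes m}+\nu I\qquad\text{for all levels }m\le n.\tag{3}$$

The minimum is attained.

Without eavesdroppers, the case $m=1$ of (3) implies all the others, because $A_i^{\otimes m}\preceq A_i\otimes I$. Thus $N=1$, in agreement with [1]. One eavesdropper already changes this.

**Example.** Let $X$ be a uniform bit, observed by one receiver and one eavesdropper through binary symmetric channels. Then $A_1=a$ and $E_1=e$ are scalars. Suppose that $0<e<a<1$ and $\beta=e^n$. The origin and the profiles $(a^m;e^m)$ lie on the strictly concave increasing curve $w=(w')^{\log a/\log e}$. By Jensen's inequality, $\eta_\infty=a^n$, and only level $n$ attains it. Hence $N=n$, and the message should be modulated on the parity of $n$ letters.

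Although $N$ is unbounded, it can still be found.

**Theorem 2.** *For rational data with $\sigma<1$, any number of receivers and one eavesdropper, $N$ is computable.*

*Proof.* Write $E=E_1$. Call $(\lambda,\mu,\nu)$ an *$n$-certificate* if it satisfies (3) up to level $n$, together with one of the following conditions:

- (a) $\nu\ge\sigma^{2(n+1)}$;
- (b) $\sum_i\lambda_iA_i\preceq\mu E$, and $A_i\preceq E$ whenever $\lambda_i>0$.

A certificate satisfies (3) at all levels. This is immediate under (a). Under (b),

$$\sum_i\lambda_iA_i^{\otimes m}\preceq\Big(\sum_i\lambda_iA_i\Big)\otimes E^{\otimes(m-1)}\preceq\mu E^{\otimes m}.$$

Now take an optimal dual solution for $n=\infty$. If $\nu>0$, it satisfies (a) for large $n$. If $\nu=0$, testing (3) on $\psi^{\otimes m}$ gives $\lambda_i\langle\psi,A_i\psi\rangle^m\le\mu\langle\psi,E\psi\rangle^m$ for all $m$. Taking $m$-th roots shows that (b) holds.

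Together with Theorem 1, this shows that for all large $n$ there is an $n$-certificate with $\nu+\beta\mu=\eta_n$. For each $n$, the existence of such a certificate is decidable by [14]. We search until one is found. Then $\eta_\infty=\eta_n$, and comparing $\eta_1,\dots,\eta_n$ gives $N$. ∎

Condition (a) works for any number of eavesdroppers. The difficulty therefore lies in the case $\nu=0$, to which we turn next.

## IV. The Tensor Power Inequality

Let $\mathbb N=\{0,1,\dots\}$. By the Davis–Putnam–Robinson–Matiyasevich theorem [11], there is a polynomial $p\in\mathbb Z[z_1,\dots,z_r]$ such that Turing machine number $t$ halts if and only if $p$ has a zero in $\mathbb N^r$ with $z_1=t$. Fix this polynomial. Let $s(t)$ be the least value of $z_1+\dots+z_r$ over such zeros, with $s(t)=\infty$ if there are none.

**Theorem 3.** *For every sufficiently large $D$, there is an algorithm that maps $t\in\mathbb N$ to rational positive semidefinite $D\times D$ matrices $A_1,A_2,E_1,\dots,E_4$ and positive rational weights with $\lambda_1+\lambda_2>\mu_1+\dots+\mu_4$, such that*

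$$T_m=\sum_{j=1}^4\mu_jE_j^{\otimes m}-\sum_{i=1}^2\lambda_iA_i^{\otimes m}$$

*has the following properties.*

1. *$T_m\succeq4^{-m}I$ for every integer $m$ with $1\le m\le s(t)+1$.*
2. *If $s(t)<\infty$, then some $T_m$ has a negative eigenvalue.*

The proof has three parts. We first replace the equation $p=0$ by a comparison of two products. Next, three eavesdroppers and one receiver confine the perturbation to a subspace. On that subspace, the eigenvalues of the second receiver are the ratios of the two products, and the last eavesdropper compares them with $1$.

**Lemma 1.** *There are nonempty finite sets $\mathcal C_+,\mathcal C_-$ and linear forms $\varphi_c(z_0,\dots,z_{r+1})$ with nonnegative integer coefficients such that*

$$R(z)=\frac{\prod_{c\in\mathcal C_+}(1+\varphi_c(z))}{\prod_{c\in\mathcal C_-}(1+\varphi_c(z))}$$

*behaves as follows for $z\in\mathbb N^{r+2}$ with $z_0=1$. If $p(z_1,\dots,z_r)\ne0$, then $R(z)<1$. If $p(z_1,\dots,z_r)=0$, then $R(z)>1$ once $z_{r+1}$ is large enough.*

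*Proof.* Let $d$ be the degree of $F=1-2p^2$. Using $z_0=1$ and repeating terms, write

$$F=\sum_{\xi\in\mathcal M_+}\xi_1\cdots\xi_d-\sum_{\xi\in\mathcal M_-}\xi_1\cdots\xi_d,$$

where each $\xi_a$ is one of $z_0,\dots,z_r$. For $M>0$, define

$$\Phi(M;\xi)=\sum_{S\subseteq\{1,\dots,d\}}(-1)^{|S|+1}\log\Big(M+\sum_{a\in S}\xi_a\Big).$$

Up to sign, this is a $d$-fold finite difference of the logarithm, so

$$\Phi(M;\xi)=(d-1)!\int_0^{\xi_1}\!\!\cdots\int_0^{\xi_d}\frac{du_d\cdots du_1}{(M+u_1+\dots+u_d)^d}.\tag{4}$$

Take $M=1+z_{r+1}+d(z_0+\dots+z_r)$, write $|\xi|=\sum_a\xi_a$, and define $R$ by

$$\log R=\sum_{\xi\in\mathcal M_+}\Phi(M;\xi)-\sum_{\xi\in\mathcal M_-}\Phi(M-|\xi|;\xi).$$

Every argument of a logarithm is $1$ plus a linear form with nonnegative integer coefficients. So $R$ has the stated shape.

The integrand in (4) is at most $M^{-d}$ in the first sum and at least $M^{-d}$ in the second. Hence

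$$M^d\log R\le(d-1)!\,F.$$

By (4), the left side tends to the right side as $z_{r+1}\to\infty$. Finally, $F\le-1$ when $p\neq0$, and $F=1$ when $p=0$. ∎

We now build the space $V=\mathbb R^D$ as an orthogonal sum of blocks $V_c$, each with a chosen vector $v_c$. We call the index $c$ a *color*. Let $\mathbf e_0,\mathbf e_1$ be the standard basis of $\mathbb R^2$.

- For $c\in\{0,\dots,r+1\}$, let $V_c=\mathbb R$ and $v_c=1$. Further blocks of this kind, which enter none of the tests below, bring the dimension up to $D$.
- For $c\in\mathcal C_+$, let $V_c=\mathbb R^2$ and $v_c=\mathbf e_0+\mathbf e_1$.
- For $c\in\mathcal C_-$, let $V_c=\mathbb R^2\otimes\mathbb R^2$ and $v_c=\mathbf e_0\otimes\mathbf e_1$.

Let $\Delta_c$ be the projection onto $V_c$. For $c\in\mathcal C_+$, let $\Delta'_c$ be the projection onto the vector $\mathbf e_1$ of $V_c$. For a matrix $h$ on $V$, let $\hat h$ be the sum of its $m$ copies acting on the separate factors of $V^{\otimes m}$. Thus $\hat\Delta_c$ counts the letters of color $c$.

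A *test* consists of three symmetric integer matrices $h_1,h_2,h_3$ with integer eigenvalues and three integers $b_1,b_2,b_3$, such that $\sum_jh_j=0$ and $\sum_jb_j=0$. A vector $\psi\in V^{\otimes m}$ *passes* if $\hat h_j\psi=b_j\psi$ for all $j$. We use two kinds of tests.

A *counting test* has matrices $(h,-h,0)$ and integers $(b,-b,0)$. We include those for which $(h,b)$ is one of

$$
\begin{aligned}
&(\Delta_0,1),\quad(\Delta_1,t),\\
&(\Delta'_c,1),\quad\big(\Delta_c-\varphi_c(\Delta_0,\dots,\Delta_{r+1}),\,1\big)&&\text{for }c\in\mathcal C_+,\\
&\big(\Delta_c-\varphi_c(\Delta_0,\dots,\Delta_{r+1}),\,0\big)&&\text{for }c\in\mathcal C_-.
\end{aligned}
$$

There is also one *windmill test* for each $c\in\mathcal C_-$. Put

$$\tau_1=\begin{pmatrix}3&0\\0&-3\end{pmatrix},\qquad \tau_2=\begin{pmatrix}0&4\\4&0\end{pmatrix},\qquad \tau_3=-\tau_1-\tau_2.$$

The test has $b_j=0$, and $h_j$ equals $\tau_j\otimes I+I\otimes\tau_j$ on $V_c$ and zero on the other blocks. In the windmill channel of [1], the traceless parts of three rotated projections add up to zero. The $\tau_j$ play the same role, and their eigenvalues $\pm3,\pm4,\pm5$ keep the construction rational.

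Index the tests by $a$, with data $h_{a,j},b_{a,j}$. Matrices from different tests commute. Indeed, the counting matrices are diagonal and are scalar on each $V_c$ with $c\in\mathcal C_-$, and different windmill tests act on different blocks. Choose distinct primes $q_a$, and for $j=1,2,3$ set

$$G_j=\prod_aq_a^{\,h_{a,j}},\qquad\gamma_j=\prod_aq_a^{-b_{a,j}},\qquad K=\max_j\prod_aq_a^{\|h_{a,j}\|+|b_{a,j}|}.$$

Each $G_j$ is positive definite. It is rational, because interpolation on an integer spectrum expresses $q^h$ as a rational polynomial in $h$. The next lemma shows that these three matrices carry out all the tests at once.

**Lemma 2.** *Let $\Pi$ be the orthogonal projection of $V^{\otimes m}$ onto the vectors that pass every test, and let $S_m=\sum_{j=1}^3\gamma_jG_j^{\otimes m}-3I$. Then*

$$S_m\Pi=0,\qquad S_m\succeq(4K^4)^{-m}(I-\Pi).$$

*Proof.* Put $g_{a,j}=\hat h_{a,j}-b_{a,j}I$ and $H_j=\sum_a(\log q_a)g_{a,j}$. Then $\gamma_jG_j^{\otimes m}=e^{H_j}$ and $H_1+H_2+H_3=0$. Therefore

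$$S_m=\sum_{j=1}^3\big(e^{H_j}-I-H_j\big),$$

and $S_m\Pi=0$.

Fix $j$, and take a joint eigenvector of the $g_{a,j}$, with integer eigenvalues $\omega_a$. The eigenvalue of $e^{H_j}$ is $\rho=\prod_aq_a^{\omega_a}$. Write $\rho=u/v$ in lowest terms, so that $uv=\prod_aq_a^{|\omega_a|}\le K^m$. If some $\omega_a$ is nonzero, then $u\ne v$ by unique factorization. Since $\log\rho\le2(\sqrt\rho-1)$, we get

$$\rho-1-\log\rho\ \ge\ (\sqrt\rho-1)^2=\frac{(u-v)^2}{v(\sqrt u+\sqrt v)^2}\ \ge\ \frac1{4K^{2m}}.$$

Also $\sum_a\omega_a^2\le(uv)^2\le K^{2m}$. It follows that

$$S_m\succeq\frac1{4K^{4m}}\sum_a\sum_jg_{a,j}^2.\tag{5}$$

Let $\Pi_a$ project onto the vectors that pass test $a$. We claim that $\sum_jg_{a,j}^2\succeq I-\Pi_a$. For a counting test, this holds because the eigenvalues are integers.

For the windmill test of color $c$, let $g\in SU(2)$ act on the complexification of $V$ by $g\otimes g$ on $V_c$ and trivially elsewhere. Let $J_x,J_y,J_z$ be the angular momentum operators of the resulting action on $V^{\otimes m}$. Then $g_{a,1}=6J_z$ and $g_{a,2}=8J_x$. Only integer spins occur, and on a component of spin $\ell$,

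$$J_x^2+J_z^2=\ell(\ell+1)I-J_y^2\succeq\ell I.$$

So the vectors that pass are exactly the $SU(2)$-invariant ones, and the claim follows.

The $\Pi_a$ commute and have product $\Pi$. Hence $\sum_a(I-\Pi_a)\succeq I-\Pi$, and (5) finishes the proof. ∎

Set $\lambda_2=\gamma_1+\gamma_2+\gamma_3$. This is at least $3$, because $\gamma_1\gamma_2\gamma_3=1$. Define

$$A_2=\lambda_2^{-1}v_0v_0^T+\sum_{c\ne0}v_cv_c^T,$$

which has norm $2$.

**Lemma 3.** *Each nonzero eigenvalue of $\lambda_2\Pi A_2^{\otimes m}\Pi$ is a fraction with denominator at most $2^m$. It equals $R(z)$ for some $z\in\mathbb N^{r+2}$ with $z_0=1$, $z_1=t$ and $z_1+\dots+z_r\le m-2$. Conversely, for every $z\in\mathbb N^{r+2}$ with $z_0=1$ and $z_1=t$, the number $R(z)$ is such an eigenvalue for some $m$.*

*Proof.* Both $\Pi$ and $A_2^{\otimes m}$ preserve each subspace $V_{c_1}\otimes\dots\otimes V_{c_m}$. Fix one of them. Let $m_c$ be the number of its letters of color $c$, and put $z=(m_0,\dots,m_{r+1})$. The counting tests make $\Pi$ vanish on this subspace unless

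$$z_0=1,\quad z_1=t,\quad m_c=1+\varphi_c(z)\ \ (c\in\mathcal C_+),\quad m_c=\varphi_c(z)\ \ (c\in\mathcal C_-).\tag{6}$$

Assume (6). On this subspace $\lambda_2A_2^{\otimes m}=vv^T$, where $v=v_{c_1}\otimes\dots\otimes v_{c_m}$. So the only possible nonzero eigenvalue is $\|\Pi v\|^2$. When the letters are grouped by color, both $v$ and $\Pi$ factor, and we can treat each color separately. The one-dimensional colors contribute $1$.

For $c\in\mathcal C_+$, the projection keeps those terms of $(\mathbf e_0+\mathbf e_1)^{\otimes m_c}$ that contain exactly one $\mathbf e_1$. This contributes $m_c=1+\varphi_c(z)$.

For $c\in\mathcal C_-$, the projection is the Haar average over $SU(2)$. For a Haar-distributed $g$, we have $g_{11}=\overline{g_{00}}$, and $|g_{00}|^2$ is uniform on $[0,1]$. The contribution is therefore

$$\int_{SU(2)}(g_{00}g_{11})^{m_c}\,dg=\frac1{1+m_c}=\frac1{1+\varphi_c(z)}.$$

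Thus $\|\Pi v\|^2=R(z)$, with denominator at most $\prod_{c\in\mathcal C_-}(1+m_c)\le2^m$. There is one letter of color $0$ and at least one with a color in $\mathcal C_+$, so $z_1+\dots+z_r\le m-2$. For the converse, choose any sequence of colors with the counts (6). ∎

*Proof of Theorem 3.* Let $\Theta=24\lambda_2K^4$. Besides $A_2$ and $\lambda_2$, take

$$A_1=\Theta I,\ \ \lambda_1=3;\qquad E_j=\Theta G_j,\ \ \mu_j=\gamma_j\ \ (j\le3);\qquad E_4=I,\ \ \mu_4=1.$$

Then $\lambda_1+\lambda_2=\sum_j\mu_j+2$, and

$$T_m=\Theta^mS_m+I-\lambda_2A_2^{\otimes m}.$$

Suppose $m\le s(t)+1$. Every $z$ in the first part of Lemma 3 then has $p\ne0$. By Lemmas 1 and 3,

$$\|\lambda_2\Pi A_2^{\otimes m}\Pi\|\le1-2^{-m}.$$

Write $\psi=\psi_0+\psi_1$ with $\psi_0=\Pi\psi$. A positive semidefinite form $f$ satisfies $f(\psi)\le(1+\alpha)f(\psi_0)+(1+\alpha^{-1})f(\psi_1)$ for every $\alpha>0$. Taking $\alpha=2^{-m}$ and using $(1+2^m)2^m\le6^m$ gives

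$$\lambda_2\langle\psi,A_2^{\otimes m}\psi\rangle\le(1-4^{-m})\|\psi_0\|^2+\lambda_26^m\|\psi_1\|^2.$$

Lemma 2 gives $\Theta^m\langle\psi,S_m\psi\rangle\ge\lambda_26^m\|\psi_1\|^2$. Together these yield $T_m\succeq4^{-m}I$.

If $s(t)<\infty$, Lemmas 1 and 3 provide a level $m$ and a unit vector $\psi=\Pi\psi$ with $\lambda_2\langle\psi,A_2^{\otimes m}\psi\rangle>1$. Since $S_m\psi=0$, we have $\langle\psi,T_m\psi\rangle<0$. ∎

## V. The Channel with Four Eavesdroppers

Two steps remain. The matrices must come from channels, and the optimization (1), which contains no weights, must select the weights of Theorem 3. We begin with the channels.

**Lemma 4.** *Let $D+1$ be a power of two, and let $P$ be uniform on $D+1$ symbols. Given finitely many rational positive semidefinite $D\times D$ matrices, one can compute a rational $\delta>0$ and, for each matrix $M$, a strictly positive rational channel with $2D+1$ outputs whose DTM satisfies $B^TB|_V=\delta M$. The orthonormal basis of $V$ is the same for all the channels, and $\|\delta M\|<1$.*

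*Proof.* Write the rows of a Sylvester–Hadamard matrix as $(1,\chi(x))$, with $\chi(x)\in\{\pm1\}^D$. The map $\psi\mapsto\sqrt P\,\langle\psi,\chi\rangle$ is an isometry from $\mathbb R^D$ onto $V$.

Symmetric Gaussian elimination gives $M=\sum_ad_af_af_a^T$, with at most $D$ terms, rational vectors $f_a$ and rational $d_a>0$. Rescale the terms so that $\|f_a\|_1\le\zeta$, for any chosen rational $\zeta\in(0,\frac12]$. Choose $\delta$ so that $\delta\sum_ad_a<1$ for all the matrices. Define

$$W(a,\pm\,|\,x)=\tfrac12\delta d_a\big(1\pm\langle f_a,\chi(x)\rangle\big),\tag{7}$$

and divide the remaining probability equally among the remaining outputs.

The output $(a,\pm)$ has probability $\delta d_a/2$. The perturbation corresponding to $\psi$ changes it by $\pm\delta d_a\langle f_a,\psi\rangle/2$ and leaves the remaining outputs unchanged. The output quadratic form is therefore $\delta\sum_ad_a\langle f_a,\psi\rangle^2=\delta\psi^TM\psi$, which is at most $\zeta^2\|\psi\|^2$. ∎

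We can now state the main result.

**Theorem 4.** *There are fixed finite alphabets and an algorithm that maps $t\in\mathbb N$ to an instance of (1) on these alphabets. The instance has uniform input, two receivers, four eavesdroppers, strictly positive rational channels, rational $\beta>0$, and $\sigma<1$. Moreover:*

1. *If machine $t$ does not halt, then $N=1$.*
2. *If machine $t$ halts, then $s(t)+2\le N<\infty$.*

*Proof.* Take the matrices and weights of Theorem 3. On profiles, define

$$\Gamma(w)=\sum_j\mu_jw'_j-\sum_i\lambda_iw_i.$$

Put $\kappa=\sum_j\mu_j/(\lambda_1+\lambda_2)<1$ and $\theta=(1+\kappa)/2$. The point $w^\circ=(\kappa,\kappa;1,1,1,1)$ lies in the five-dimensional space $\ker\Gamma$. In that space, choose a full-dimensional simplex with rational vertices $w^{(1)},\dots,w^{(6)}$ and centroid $w^\circ$. Make it so small that every vertex has receiver entries in $(0,\theta)$ and eavesdropper entries above $\theta$.

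Adjoin six new coordinates. Extend each matrix diagonally, so that the $a$-th new basis vector has profile $w^{(a)}$. Let $T'_m$ be the signed sum of tensor powers of the extended matrices. We claim that

$$T'_m\succeq0\qquad\text{for }1\le m\le s(t)+1.\tag{8}$$

The matrix $T'_m$ splits into blocks according to which positions hold which new basis vectors. Consider a block with $m_1$ old positions and $m_2$ new ones. Each new position multiplies the eavesdropper terms by more than $\theta$ and the receiver terms by less than $\theta$. If $m_1\ge1$, the block therefore dominates $\theta^{m_2}T_{m_1}\succeq0$. If $m_1=0$, the block is a scalar. Applying the same estimate to all positions but the first shows that it is at least $\theta^{m_2-1}\Gamma(w^{(a)})=0$, for some $a$. This proves (8).

Pad the matrices with zero rows and columns until their size is one less than a power of two. This preserves (8). Apply Lemma 4, which multiplies $T'_m$ by $\delta^m$, and set $\beta=\delta/2$. The alphabets do not depend on $t$.

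For every point $\bar w=\sum_a\pi_aw^{(a)}$ of the simplex, consider the single-letter vector with entries $\sqrt{\pi_a/2}$ on the six new coordinates. It has squared norm $\frac12$ and profile $\beta\bar w$. Taking $\bar w=w^\circ$ gives $\eta_1\ge\kappa\beta$.

On the other hand, if $n\le s(t)+1$, then (8) gives $\Gamma\ge0$ on $\mathcal K_n$. Every feasible profile then satisfies

$$(\lambda_1+\lambda_2)\min_iw_i\le\sum_j\mu_jw'_j\le\beta\sum_j\mu_j.$$

Hence $\eta_n=\kappa\beta$ for all $n\le s(t)+1$. This proves the first assertion.

Now suppose $s(t)<\infty$. By Theorem 3, some unit vector $\psi$, of some level $m$, has a profile $w$ with $\Gamma(w)<0$. Put

$$o=(1,1;0,0,0,0),\qquad g=-\frac{\Gamma(w)}{\lambda_1+\lambda_2}>0.$$

Then $w-go\in\ker\Gamma$. So for small $\alpha>0$, the point $\bar w=w^\circ-\alpha(w-go)$ lies in the simplex. Combine its single-letter vector with the level-$m$ vector $\sqrt{\alpha\beta}\,\psi$. The total squared norm is $\frac12+\alpha\beta$, which is at most $1$ for small $\alpha$. The total profile is $\beta(w^\circ+\alpha go)$. Every leakage equals $\beta$, and both receivers obtain $\beta(\kappa+\alpha g)>\kappa\beta$.

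Thus $N\ge s(t)+2$, and $N<\infty$ by Theorem 1. ∎

Both schemes in this proof can be implemented with a uniform bit $U$ and perturbations $\pm L$, while the converse allows every $U$. The difficulty therefore does not come from the cardinality of the message.

**Corollary 1.** *For rational instances of (1) with two receivers, four eavesdroppers and $\sigma<1$, even on the fixed alphabets of Theorem 4:*

1. *The property $N=1$ is $\Pi_1$-complete, and in particular undecidable.*
2. *No computable function of the instance is an upper bound on $N$.*
3. *Every sound, recursively axiomatized proof system fails to prove $N=1$ for some instance where it is true.*

*Proof.* The property says that $\eta_n=\eta_1$ for all $n$, and each of these equalities is decidable. Theorem 4 reduces non-halting to it. A computable bound on $N$ would decide the property. So would a sound system proving all its true cases, since we could search at the same time for a proof and for an $n$ with $\eta_n>\eta_1$. ∎

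In [1], the quadratic problem is interpreted as a check of local optimality. Read in this way, our construction also gives a statement that involves no approximation.

**Corollary 2.** *Given six strictly positive rational channels and positive rational weights, let*

$$\mathcal F_n(Q)=\sum_{j=1}^4\mu_jH(Z_j^n)-\sum_{i=1}^2\lambda_iH(Y_i^n),\qquad X^n\sim Q.$$

*It is undecidable whether the uniform distribution is a local maximizer of $\mathcal F_n$ for every $n$. This holds on suitable fixed alphabets, and under the promise that the uniform distribution is the unique global maximizer of $\mathcal F_1$.*

*Proof.* Use Theorem 3 with $D+1$ a power of two. Apply Lemma 4 directly, choosing $\zeta$ so that $\zeta^2\|\lambda_1A_1+\lambda_2A_2\|<\frac14$.

For a channel of the form (7), the expectation of $\log P_Y(Y)$ given $X=x$ does not depend on $x$. Hence

$$H(Y^n)=nH(P_Y)-D_{\rm KL}(Q_{Y^n}\|P_Y^{\otimes n}).$$

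For $Q=P^{\otimes n}+[\sqrt{P^{\otimes n}}]L$, it follows that

$$\mathcal F_n(Q)=\mathcal F_n(P^{\otimes n})-\frac12\sum_{S\neq\emptyset}\delta^{|S|}\langle L_S,T_{|S|}L_S\rangle+o(\|L\|^2).$$

If machine $t$ does not halt, the uniform distribution is thus a strict local maximizer for every $n$. If it halts, the uniform distribution is not a local maximizer for large $n$.

It remains to check the promise. For $n=1$, let $\psi=\mathbb E_Q\chi(X)\in[-1,1]^D$, which vanishes only for uniform $Q$. By (7), the output divergence is $\delta\sum_ad_a\,\phi(\langle f_a,\psi\rangle)$, where

$$\phi(u)=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}.$$

For $|u|\le\zeta$, we have $u^2/2\le\phi(u)\le(1+\zeta^2)u^2/2$. Since $T_1\succeq I/4$,

$$\mathcal F_1(P)-\mathcal F_1(Q)\ge\frac\delta2\Big(\frac14-\zeta^2\|\lambda_1A_1+\lambda_2A_2\|\Big)\|\psi\|^2,$$

which is positive for $Q\ne P$. ∎

## VI. Conclusion

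For rational data and receivers with maximal correlation below one, the local approximation gives a computable value and a finite-letter optimum, even under leakage constraints. It does not give a procedure for single-letterization. With two receivers and four eavesdroppers, the first blocklength that improves on one letter can exceed any computable bound.

The result concerns exact optimality. By Theorem 1, a gain that first appears at a large blocklength is exponentially small. Our alphabets are fixed but large, and we have not tried to minimize them. We have not settled the cases of two or three eavesdroppers, or of one receiver with several eavesdroppers.
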